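# Which Sets of Probabilities Can Data Come From?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the basic frequentist model of imprecision, outcomes are drawn independently from probabilities that vary within a set. Enlarging the set never loses an explanation of the data, so one would like to recover the smallest set that fits. We show that it need not exist, and we characterize what exists in its place. Every nonempty, closed, upward closed family of credal sets that contain a common ball is exactly the family that fits some stationary ergodic source. Each member of the family generates this source exactly. The family, the cluster points of relative frequencies and the set revealed by selection rules can be prescribed simultaneously, and for binary data this classifies all sequences. It follows that the tightest upper probabilities which data permit need not be coherent. We then show that the set can be learned when the sequence of probabilities has zero entropy, and that this fails under every positive entropy bound. We also prove the conjecture of Fröhlich and Williamson that cluster points of relative frequencies cannot be estimated.

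## 1 Introduction

Relative frequencies tie the parameter of an i.i.d. model to the data. A frequentist theory of *imprecise* probability needs a substitute for this fact. Its basic model goes back to Walley and Fine (1982): the outcomes are independent, and their probabilities $m_1,m_2,\dots$ vary freely within a set $M$.

Fröhlich and Williamson (2024), henceforth FW, distinguish two ways in which such a set shows itself. Relative frequencies may have a whole set $N$ of cluster points, and selection rules may uncover local heterogeneity. Their main theorem determines which $N$ can arise from a given $M$.

We study the inverse question: given the data, what can $M$ be? Data from $M$ are also data from every larger set, so the natural candidate for *the* set behind the data is the smallest one that fits. In the game-theoretic account of imprecise randomness this works. Every binary sequence has a smallest interval for which it is Church random, and a smallest one for which it is almost computably random (De Cooman and De Bock, 2022; Persiau et al., 2021).

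For the independent model the answer is different. We attach three objects to a data sequence: the cluster set $N$, the local set $L$ revealed by selection rules, and the family $\mathcal F$ of all closed convex sets that fit it.

- **Classification.** The only relations between the three are $N\subseteq L\subseteq M$ for all $M\in\mathcal F$. Within these limits, $N$ is any closed connected set and $\mathcal F$ is any nonempty, closed, upward closed family (Theorem 3.2). We assume that $N$ meets the interior of $L$. For binary data this excludes only sequences with i.i.d. word frequencies.
- **Coherence.** The least upper expectation of a gamble that the data permit need not be subadditive. We characterize the functionals that occur (Corollary 4.1).
- **Estimation.** No estimator recovers $N$, as FW conjectured (Theorem 4.2). For $M$, the best worst-case probability of success jumps from one to zero as soon as the sequence of probabilities is allowed positive entropy (Theorem 4.4).

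The main step is to construct one probability law that has several prescribed explanations and excludes another. We encode the law as a polynomial. By a theorem of Handelman (1988), each suitable region on which that polynomial is positive then supplies an explanation.

Section 2 defines the three objects. Section 3 states the classification and compares it with earlier work, and Section 4 treats coherence and estimation. The proof of the main theorem is in the appendix.

*Intended readers.* The paper is addressed to those interested in the empirical meaning of imprecise probabilities, and to those who infer ambiguity sets or noise models from heterogeneous data.

*General notation.* The possibility set $\Omega$ has $k\ge2$ elements, with $k$ finite. We write $\Delta$ for its simplex of probabilities and $\|\cdot\|$ for the $\ell_1$ norm. Interiors and balls are taken in the affine hull of $\Delta$. The expectation of a gamble $f\in\mathbb R^\Omega$ under $m\in\Delta$ is $m\cdot f$. A *credal set* is a nonempty closed convex set $M\subseteq\Delta$, and its upper prevision is $\overline R_M(f)=\max_{m\in M}m\cdot f$. The credal sets form a compact space $\mathcal K$ under the Hausdorff metric, which satisfies
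$$d_H(M,M')=\max_{\|f\|_\infty\le1}\big|\overline R_M(f)-\overline R_{M'}(f)\big|.$$
A family $\mathcal F\subseteq\mathcal K$ is *upward closed* if it contains every credal superset of each of its members. Logarithms are natural.

## 2 Data Models and What Data Reveal

A *schedule* is a sequence $m=(m_1,m_2,\dots)\in\Delta^\infty$. The product measure $P_m$ on $\Omega^\infty$ is what FW call a non-stationary, locally precise (NSLP) data model. Let $N(m)$ be the set of cluster points of $\frac1n\sum_{i\le n}m_i$. The stationary, locally imprecise models of FW are the envelopes
$$\underline P_M(A)=\inf_{m\in M^\infty}P_m(A),\qquad \underline P_{M\to N}(A)=\inf_{m\in M^\infty,\ N(m)=N}P_m(A).$$
We write $\overline P_M$ for the upper envelope conjugate to $\underline P_M$. An event is *typical* for a model if it has lower probability one. On events involving finitely many outcomes, $\overline P_M$ depends only on the closed convex hull of $M$, which is why we work with credal sets.

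A law on $\Omega^\ell$ or $\Omega^\infty$ is an **$M$-mixture** if it is a mixture of product measures with all factors in $M$. It describes an NSLP model whose schedule is chosen at random before any data are drawn. For $M\in\mathcal K$, the $M$-mixtures on $\Omega^\ell$ form a compact convex set.

Let $T$ be the left shift. For a data sequence or schedule $x$, let $V(x)$ be the set of weak cluster points of $\frac1n\sum_{i<n}\delta_{T^ix}$. It is a nonempty compact set of stationary laws. For a law $\nu$ on $\Omega^\infty$ and a finite word $w$, let $\nu(w)$ be the probability that the sequence begins with $w$, and let $\nu(\cdot\mid w)\in\Delta$ be the conditional law of the next outcome.

**Definition 2.1.** Let $\omega\in\Omega^\infty$ be a data sequence.

1. Its *aggregate set* $N(\omega)$ is the set of cluster points of its relative frequencies.
2. Its *local set* $L(\omega)$ is the closed convex hull of all $\nu(\cdot\mid w)$ with $\nu\in V(\omega)$ and $\nu(w)>0$. The empty word is allowed.
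3. A credal set $M$ *fits* $\omega$ if $\nu(B)\le\overline P_M(B)$ for all $\nu\in V(\omega)$, all $\ell$ and all $B\subseteq\Omega^\ell$. The fitting sets form the family $\mathcal F(\omega)$.

For a stationary law $\nu$, we define $L(\nu)$ and $\mathcal F(\nu)$ by replacing $V(\omega)$ with $\{\nu\}$.

Thus $M$ fits unless some pattern occurs, in upper limiting frequency, more often than its upper probability allows. Each $\nu(\cdot\mid w)$ in the definition is a cluster point of the frequencies selected by the rule "the preceding outcomes spell $w$".

**Lemma 2.2.** *For a law $\mu$ on schedules, put $\nu_\mu=\int P_x\,d\mu(x)$. For every schedule $m$, $P_m$-almost surely*
$$V(\omega)=\{\nu_\mu:\mu\in V(m)\}.$$
*In particular $N(\omega)=N(m)$ almost surely, and the event that $M$ fits $\omega$ is typical for $\underline P_M$.*

*Proof.* Fix a word $w$ of length $\ell$. Its occurrences at positions in one residue class modulo $\ell$ are independent. By the strong law, its frequency among the first $n$ positions therefore differs by $o(1)$ from $\frac1n\sum_{i<n}P_{T^im}(w)$. There are countably many words and each map $x\mapsto P_x(w)$ is continuous, so compactness gives the identity. The other claims follow from it. ∎

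**Lemma 2.3.** *Let $M\in\mathcal K$, and let $\gamma$ be a law on $\Omega^\ell$ that is not an $M$-mixture. There are $\delta>0$ and events $B_J\subseteq\Omega^{J\ell}$, $J\ge1$, such that*
$$\overline P_M(B_J)\le e^{-J\delta^2/2}\quad\text{and}\quad\sigma(B_J)\ge\delta$$
*for every law $\sigma$ under which each of the $J$ consecutive blocks has law $\gamma$.*

*Proof.* By separation there are $\varphi:\Omega^\ell\to[-1,1]$ and $\delta>0$ such that $\varphi$ has mean at least $2\delta$ under $\gamma$ and mean at most $0$ under every $M$-mixture. Let $B_J$ be the event that the average of $\varphi$ over the $J$ blocks is at least $\delta$. The first bound is Hoeffding's inequality. Taking the $\sigma$-expectation of the average gives $2\delta\le\delta+\sigma(B_J)$. ∎

**Lemma 2.4.** *Let $\nu$ be stationary. Then $M\in\mathcal F(\nu)$ if and only if every finite marginal of $\nu$ is an $M$-mixture. In that case $L(\nu)\subseteq M$.*

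*Proof.* Sufficiency is clear, and necessity is Lemma 2.3 with $\sigma=\nu$. Conditioning an $M$-mixture on a prefix only reweights its components, so the law of the next outcome lies in $M$. ∎

## 3 The Family of Fitting Sets

Two coins already show that a smallest fitting set need not exist.

**Example 3.1.** Flips come in pairs, and a coin is chosen independently for each pair. One recipe uses bias $0.4$ with probability $4/5$ and bias $0.9$ otherwise. Another uses bias $0.6$ with probability $4/5$ and bias $0.1$ otherwise. Both give probability $0.29$ to each of HH and TT, and $0.21$ to each of HT and TH.

Hence $[0.4,0.9]$ and $[0.1,0.6]$ both fit almost surely. Their intersection does not. Neighbouring flips agree with limiting frequency $(0.58+0.5)/2=0.54$, whereas the upper probability of agreement under $[0.4,0.6]$ is $0.52$.

The example rests on the familiar non-identifiability of binomial mixtures (Teicher, 1963). One might still expect two explanations to force some third one, weaker than their intersection. The main theorem shows that they do not.

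**Theorem 3.2 (Main theorem).** *Let $L$ be a credal set, let $N\subseteq\Delta$ meet the interior of $L$, and let $\mathcal F\subseteq\mathcal K$. There is a data sequence $\omega$ with*
$$N(\omega)=N,\qquad L(\omega)=L,\qquad\mathcal F(\omega)=\mathcal F\tag{1}$$
*if and only if*

- **(C1)** *$N$ is a closed connected subset of $L$, and*
- **(C2)** *$\mathcal F$ is nonempty, closed and upward closed, and each of its members contains $L$.*

*In that case (1) holds almost surely under a single law $\rho$ on $\Omega^\infty$ with the following properties.*

- **(a)** *For every $M\in\mathcal F$, the law $\rho$ is a mixture of models $P_m$ with $m\in M^\infty$ and $N(m)=N$. So every typical event of $\underline P_{M\to N}$ has $\rho$-probability one.*
- **(b)** *For every credal set $M\notin\mathcal F$, some typical event of $\underline P_M$ has $\rho$-probability zero.*
- **(c)** *The conditional law of any outcome, given finitely many others, lies in $L$.*

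Parts (a) and (b) show that the phenomenon does not depend on our definition of fit. All members of $\mathcal F$ produce exactly the same distribution of data, so no finer test could separate them.

Nor is the phenomenon caused by diverging frequencies or by very complex schedules.

**Theorem 3.3 (Stationary version).** *Let $L$ and $\mathcal F$ satisfy (C2), let $p$ be an interior point of $L$, and let $\eta>0$. There is a stationary ergodic law $\nu$ with one-letter marginal $p$ that satisfies (c) and*
$$L(\nu)=L,\qquad\mathcal F(\nu)=\mathcal F.$$
*Moreover, for each $M\in\mathcal F$ there is a stationary ergodic law $\mu_M$ on $M^\infty$, of Kolmogorov–Sinai entropy at most $\eta$, such that $\nu=\int P_m\,d\mu_M(m)$.*

Both theorems are proved in the appendix. Taking for $\mathcal F$ the credal supersets of finitely many given sets yields the following.

**Corollary 3.4.** *Let $M_1,\dots,M_r$ be credal sets with a common interior point. There is a stationary ergodic law that is an $M_j$-mixture for every $j$, and under which, almost surely, a credal set fits the data only if it contains some $M_j$.*

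So if a class of credal sets has two members that are not nested and whose interiors meet, some data have no smallest fitting member in that class. This applies to contamination neighbourhoods and to total variation balls when the centre is unknown.

**Corollary 3.5 (All binary sequences).** *For $k=2$, the triples $(N(\omega),L(\omega),\mathcal F(\omega))$ are exactly those of Theorem 3.2, together with the triples $(\{p\},\{p\},\{M:p\in M\})$ for $p\in\Delta$.*

*Proof.* Suppose that $N(\omega)$ misses the interior of the interval $L(\omega)$. Being connected, it then consists of one endpoint $p$. For $\nu\in V(\omega)$ and every $\ell$, stationarity gives $p=\sum_{|w|=\ell}\nu(w)\nu(\cdot\mid w)$. Since $p$ is extreme in $L(\omega)$, each $\nu(\cdot\mid w)$ equals $p$. Thus $V(\omega)$ consists of the i.i.d. law with marginal $p$, and the triple is as stated. Conversely, that law produces this triple almost surely. ∎

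### 3.1 A Comparison to Game-Theoretic Randomness and the Fierens–Fine Model

Fierens et al. (2009) and De Cooman and De Bock (2022) let the probability of the next outcome depend on the past. FW leave open how their models relate to the game-theoretic ones. For finitely many variables, the underlying notions of independence are known to differ (Walley, 1991, Chapter 9). Theorem 3.2 determines how far they differ on one data sequence.

Let $k=2$. By (c), every test supermartingale for the interval forecast $L$ is a supermartingale under $\rho$. Only countably many of them are lower semicomputable, so $\rho$-almost every $\omega$ is Martin-Löf random for $L$. It is then also computably random and Church random for $L$. Conversely, any interval for which $\omega$ is Church random contains $L(\omega)=L$, because selection by a preceding word is recursive. By the inclusions in Persiau et al. (2021, Proposition 1), $L$ is the smallest interval for all three notions.

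Hence a nondegenerate game-theoretic interval constrains the independent models in just one way: they must contain it. For instance, take $\mathcal F=\{\Delta\}$. We obtain stationary data that are random for $[0.499,0.501]$ and that refute every Walley–Fine model except the vacuous one.

### 3.2 A Comparison to Earlier Results on Identifiability

Fröhlich et al. (2024) and FW (Theorem 3.4) realize prescribed cluster sets. This is the first coordinate of (1), and we reuse their method for it. Cattaneo (2017) finds that imprecise probabilities can be estimated arbitrarily well only in very limited settings. Our question comes before estimation, since Theorem 3.3 concerns an observer who knows the law of the data exactly.

In information theory, Gemelos et al. (2006) call an invertible memoryless channel *feasible* for a process if the process can be its output. They observe that several channels may be feasible, and design denoisers accordingly. By Lemma 2.4, a channel is feasible for $\nu$ exactly when the simplex spanned by its rows belongs to $\mathcal F(\nu)$. Theorem 3.3 therefore also determines which sets of feasible channels occur for stationary processes whose local set has interior. We know of no earlier characterization in either setting.

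## 4 Applications and Estimability

### 4.1 The Upper Previsions That Data Permit

Suppose we want a bound on the expectation of a loss $f$ that is valid at every trial. Under independence, the tightest bound that the data do not refute is
$$\overline R_\omega(f)=\min_{M\in\mathcal F(\omega)}\overline R_M(f).$$
Cluster points of frequencies always yield a coherent upper prevision (Fröhlich et al., 2024). The functional $\overline R_\omega$ retains every coherence axiom except subadditivity.

**Corollary 4.1.** *Let $L$ be a credal set with nonempty interior, and let $R:\mathbb R^\Omega\to\mathbb R$ satisfy $R\ge\overline R_L$. Then $R=\overline R_\omega$ for some $\omega$ if and only if $R$ is monotone and*
$$R(\lambda f+c)=\lambda R(f)+c\qquad(\lambda\ge0,\ c\in\mathbb R).$$

*Proof.* These properties are preserved by minima, so they are necessary. For the converse we write $R$ as a minimum of coherent functionals, a known representation (Castagnoli et al., 2022).

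Let $\mathcal F=\{M\in\mathcal K:\overline R_M\ge R\}$. It is closed and upward closed, and its members contain $L$. Given $f$, put $M_f=\{m\in\Delta:m\cdot f\le R(f)\}$, a credal set containing $L$. For any gamble $g$, linear programming duality gives $\lambda\ge0$ with
$$g\le\overline R_{M_f}(g)+\lambda(f-R(f))\quad\text{pointwise}.$$
Applying $R$ gives $R(g)\le\overline R_{M_f}(g)$. Hence $M_f\in\mathcal F$, and $\min_{M\in\mathcal F}\overline R_M(f)=R(f)$. Now apply Theorem 3.2 with $N$ a single interior point of $L$. ∎

For a concrete case, let $\Omega=\{a,b,c\}$ and apply Corollary 3.4 to $\{m:m(a)\le0.01\}$ and $\{m:m(b)\le0.01\}$. The data can be generated without ever giving $a$ more than one percent. They can equally be generated without ever giving $b$ more than one percent. Yet they refute every upper bound below $1$ on the probability of $\{a,b\}$. Risk bounds that were validated separately therefore cannot in general be combined.

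### 4.2 Estimation of the Aggregate Set

An *estimator* is a sequence of maps from $\Omega^n$ to the nonempty compact subsets of $\Delta$. It *succeeds* if its values converge to the target in the Hausdorff metric.

FW (Section 5.2) show that the Walley–Fine estimator fails. They conjecture that no estimator without an oracle recovers $N$ with lower probability one under $\underline P_{M\to N}$. We allow the estimator to depend on $M$ in any way, and require only that it not be told $N$. The proof is a category argument, in the tradition of topological criteria for testability (Dembo and Peres, 1994).

**Theorem 4.2.** *Let $M\subseteq\Delta$, and let $N_1\supsetneq\dots\supsetneq N_r$ be credal sets in the convex hull of $M$. Every estimator $(\hat N_n)$ satisfies*
$$\sum_{j=1}^r\underline P_{M\to N_j}\big(\hat N_n\to N_j\big)\le1.$$
*In particular, if $p\ne q$ lie in $M$, its lower probability of success is zero for all but countably many of the segments $N=[p,x]$ with $x\in[p,q]$.*

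*Proof.* Call the summands $c_j$. Let $m$ be a schedule in the convex hull of $M$ with $N(m)=N_j$. Write each $m_i$ as a finite convex combination of points of $M$, and choose among these points independently. By the strong law the resulting schedule has cluster set $N_j$ almost surely. Averaging gives $P_m(\hat N_n\to N_j)\ge c_j$.

Fix $\delta>0$, and fix $\varepsilon>0$ smaller than half of each distance between two of the $N_j$. Put
$$A_{j,t}=\{\omega:d_H(\hat N_n,N_j)\le\varepsilon\text{ for all }n\ge t\}.$$
The function $m\mapsto P_m(A_{j,t})$ is a decreasing limit of continuous functions, so it is upper semicontinuous.

Let $u_0$ be the empty string. We construct times $t_j$ and finite strings $u_j$, each extending $u_{j-1}$ by points of $N_j$, such that
$$P_m(A_{j,t_j})\ge c_j-\delta\quad\text{for all }m\in u_jN_j^\infty.\tag{2}$$
Here $uN^\infty$ is the compact set of schedules that begin with $u$ and continue in $N$.

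In $X=u_{j-1}N_j^\infty$, every schedule has $N(m)\subseteq N_j$ by convexity. For $x\in N_j$ and $s\ge1$, the schedules whose average is at distance less than $1/s$ from $x$ at some time after $s$ form an open dense subset of $X$. So $N(m)=N_j$ on a comeagre set. This set is covered by the closed sets
$$\{m\in X:P_m(A_{j,t})\ge c_j-\delta\},\qquad t\ge1.$$
By Baire's theorem one of them has an interior point. It therefore contains a set of the form $u_jN_j^\infty$, which gives (2).

The sets $u_jN_j^\infty$ decrease in $j$, so one schedule satisfies all $r$ inequalities. The events $A_{j,t_j}$ are disjoint, whence $\sum_j(c_j-\delta)\le1$. Let $\delta\to0$. The last assertion follows because the segments are nested. ∎

### 4.3 Estimation of the Set of Probabilities

The *entropy* $h(m)$ of a schedule is the supremum of the Kolmogorov–Sinai entropies $h(\mu)$ over $\mu\in V(m)$. Zero entropy is the notion of a deterministic sequence used in the theory of normal numbers (Kamae, 1973). It covers periodic and quasi-periodic schedules, drift with $\|m_{i+1}-m_i\|\to0$, and change points of density zero.

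The *essential hull* $M(m)$ is the closed convex hull of the supports of the one-letter marginals of all $\mu\in V(m)$. Equivalently, it is spanned by the points each of whose neighbourhoods the schedule visits with positive upper density.

The next result is a quantitative form, for our model, of the principle that a deterministic signal can be filtered from independent noise (Furstenberg, 1967).

**Proposition 4.3.** *For every schedule $m$, $P_m$-almost surely*
$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}\operatorname{dist}(m_i,L(\omega))^2\le2h(m).$$
*If $h(m)=0$, then almost surely $L(\omega)=M(m)$, and $M(m)$ is the smallest member of $\mathcal F(\omega)$.*

*Proof.* Fix $\mu\in V(m)$. Let $(X_i)_{i\in\mathbb Z}$ be its two-sided stationary extension. Given $X$, let the $Y_i$ be independent with laws $X_i$. By martingale convergence, the conditional law $q$ of $Y_0$ given $Y_{<0}$ lies in $L(\nu_\mu)$.

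For a finite measurable partition $\xi$ of $\Delta$, the chain rule gives
$$H(Y_1,\dots,Y_n)\le H(\xi(X_1),\dots,\xi(X_n))+nH(Y_0\mid\xi(X_0)).$$
Divide by $n$, let $n\to\infty$, and then let the mesh of $\xi$ tend to zero. This yields
$$H(Y_0\mid Y_{<0})\le h(\mu)+H(Y_0\mid X_0).$$
Given $X$ and $Y_{<0}$, the law of $Y_0$ is $X_0$. Hence
$$H(Y_0\mid Y_{<0})=H(Y_0\mid X_0)+\mathbb E\,\mathrm{KL}(X_0\,\|\,q).$$
Pinsker's inequality now gives $\mathbb E\operatorname{dist}(X_0,L(\nu_\mu))^2\le2h(\mu)$.

By Lemma 2.2, almost surely $L(\nu_\mu)\subseteq L(\omega)$ for all $\mu\in V(m)$. The limsup in the statement equals $\int\operatorname{dist}(x_1,L(\omega))^2\,d\mu(x)$ for some such $\mu$, so the inequality follows.

If $h(m)=0$, the same bound gives $M(m)\subseteq L(\omega)$. Each $\nu_\mu$ is an $M(m)$-mixture, so $M(m)$ fits. Lemma 2.4 shows that every fitting set contains $L(\omega)$, which finishes the proof. ∎

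A probability that is used only transiently leaves no trace in limiting frequencies. We therefore consider
$$\mathcal S_\eta=\{m:h(m)\le\eta\text{ and }m_i\in M(m)\text{ for all }i\}.$$
For these schedules, $M(m)$ is simply the closed convex hull of $\{m_1,m_2,\dots\}$.

**Theorem 4.4.** *With the supremum taken over all estimators,*
$$\sup_{(\hat M_n)}\ \inf_{m\in\mathcal S_\eta}P_m\big(\hat M_n\to M(m)\big)=\begin{cases}1&\text{if }\eta=0,\\0&\text{if }\eta>0.\end{cases}$$

Estimation through selected subsequences is due to Cozman and Chrisman (1997) and Fierens et al. (2009). Here one fixed family of rules recovers the whole set, with no computability assumption and no knowledge of any time scale.

*Proof.* Let $\eta=0$ and $\alpha\in(0,1)$. Enumerate the finite words as $w_1,w_2,\dots$. Let $\hat r_{j,t}$ be the empirical distribution of the outcomes following the first $t$ occurrences of $w_j$, and put
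$$\varepsilon_{j,t}=k\sqrt{\frac{\log(8kj^2t^2/\alpha)}{2t}}.$$
For $\|f\|_\infty\le1$, let $\Lambda_n(f)$ be the maximum of $-1$ and of the finitely many numbers $\hat r_{j,t}\cdot f-\varepsilon_{j,t}$ available at time $n$. Let $\hat M_n$ be a credal set $K$ minimizing $\max_{\|f\|_\infty\le1}|\overline R_K(f)-\Lambda_n(f)|$.

Fix $m\in\mathcal S_0$ and write $M=M(m)$. Each selected outcome has, given the past, a law in $M$. Apply the Azuma–Hoeffding inequality to each letter, continuing the martingale by zero increments if the occurrences of $w_j$ run out. The probability that $\hat r_{j,t}$ is defined and farther than $\varepsilon_{j,t}$ from $M$ is at most
$$2k\exp(-2t\varepsilon_{j,t}^2/k^2)=\frac{\alpha}{4j^2t^2}.$$
So with probability at least $1-\alpha$ we have $\Lambda_n\le\overline R_M$ for all $n$.

The functions $\Lambda_n$ increase, and $\varepsilon_{j,t}\to0$ as $t\to\infty$. Their limit is therefore at least $\overline R_{L(\omega)}$, which equals $\overline R_M$ almost surely by Proposition 4.3. On the intersection of the two events, Dini's theorem makes the convergence uniform. Hence
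$$d_H(\hat M_n,M)\le2\max_{\|f\|_\infty\le1}|\overline R_M(f)-\Lambda_n(f)|\to0.$$

Now let $\eta>0$. Choose a ball of radius $3\varepsilon$ inside $\Delta$, and let $L$ be the concentric closed ball of radius $\varepsilon$. Consider the closed balls of radius $2\varepsilon$ with centres in $L$, and let $\mathcal F$ consist of their credal supersets. Then (C2) holds, and each of these balls $M$ is minimal in $\mathcal F$. Take $\nu$ and $\mu_M$ from Theorem 3.3.

For $\mu_M$-almost every $m$, we have $V(m)=\{\mu_M\}$, and every $m_i$ lies in the support of the marginal of $\mu_M$. So $m\in\mathcal S_\eta$. Since $\nu$ is an $M(m)$-mixture, $M(m)\in\mathcal F$, and minimality forces $M(m)=M$. The worst-case probability of success is therefore at most $\nu(\hat M_n\to M)$. These events are disjoint for infinitely many $M$, so it is zero. ∎

The second half of the proof uses only sets that are *minimal* explanations of the data. A preference for small sets does not rescue the estimator.

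## 5 Discussion

Under independence, data determine a family of credal sets. The aggregate and local sets lie inside every member of this family, and under the interior condition of Theorem 3.2 they say nothing more about it. To speak of *the* set of probabilities behind the data, one must add something. One can restrict the schedule, and among bounds on its entropy only zero suffices. Alternatively, one can let probabilities depend on past outcomes and work with $L(\omega)$.

Two limitations remain. For $k\ge3$ we have not classified sequences whose aggregate set misses the interior of their local set. Further constraints do arise there: if two fitting sets meet only in $p$, then $L(\omega)=\{p\}$ and $\{p\}$ itself fits. Also, our construction uses rare deviations and long words, and we give no bound on the sample size needed to refute a set outside $\mathcal F$.

## A Appendix

We first construct a law on a finite block, then a stationary process, and finally the law of Theorem 3.2.

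### A.1 One Law With Several Explanations

**Theorem A.1 (Handelman, 1988).** *Let $\lambda_1,\dots,\lambda_s$ be affine functions on a finite-dimensional real vector space. Suppose that $\{z:\lambda_i(z)\ge0\text{ for all }i\}$ is compact and has nonempty interior. Every polynomial that is strictly positive on this set is a finite linear combination, with positive coefficients, of products of the $\lambda_i$. Repeated factors and the empty product are allowed.*

We also use two standard devices from the theory of exchangeability: the encoding of symmetric laws by polynomials, and the comparison of sampling with and without replacement (Diaconis and Freedman, 1980; De Cooman et al., 2009).

**Lemma A.2 (Block lemma).** *Let $C_1,\dots,C_r\subseteq\Delta$ be polytopes with a common interior point $p$. Let $K$ be a credal set that contains none of them, and let $\varepsilon>0$. Then there is a strictly positive law $\gamma$ on some $\Omega^\ell$ such that:*

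1. *$\gamma$ is a finite $C_j$-mixture for every $j$;*
2. *$\gamma$ is not a $K$-mixture;*
3. *every one-letter marginal of $\gamma$ is $p$;*
4. *the conditional law of any letter, given all the others, is within $\varepsilon$ of $p$.*

*Proof.* If $p\notin K$, take $\ell=1$ and $\gamma=p$. So assume $p\in K$.

**A polynomial.** Let $Z=\{z\in\mathbb R^\Omega:p\cdot z=0\}$. For $C\subseteq\Delta$ put
$$C^\circ=\{z\in Z:1+v\cdot z\ge0\text{ for all }v\in C\}.$$
The set $C_j^\circ$ is cut out by the inequalities for the vertices of $C_j$, and is a neighbourhood of $0$ in $Z$. It is also bounded. Indeed, a nonzero $z\in Z$ is not constant, so $v\cdot z<0$ for some $v\in C_j$ near $p$, and hence $C_j^\circ$ contains no ray from $0$.

Choose $u_j\in C_j\setminus K$. Strict separation gives a gamble $f_j$ with $u_j\cdot f_j<0$ and $m\cdot f_j>0$ for all $m\in K$. Scale it so that $p\cdot f_j=1$, and put $z_j^*=f_j-1$. Then $z_j^*\in K^\circ\setminus C_j^\circ$.

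The point $z^*=(z_1^*,\dots,z_r^*)$ lies in $(K^\circ)^r$. It lies outside the compact set
$$S=\bigcup_{j=1}^r(C_j^\circ)^r\subseteq Z^r,$$
because its $j$-th coordinate excludes it from the $j$-th term. In particular $z^*\ne0$.

Let $|\cdot|$ be a Euclidean norm on $Z^r$. By the Stone–Weierstrass theorem on $S\cup\{z^*\}$, there is a polynomial $U$ with $|z|^2U(z)\le\frac12$ on $S$ and $|z^*|^2U(z^*)>1$. The polynomial $Q(z)=1-|z|^2U(z)$ satisfies
$$Q\ge\tfrac12\text{ on }S,\qquad Q(z^*)<0,\qquad Q(0)=1,\qquad\nabla Q(0)=0.\tag{3}$$

**One recipe for each polytope.** Apply Theorem A.1 on $(C_j^\circ)^r$. For each $j$ it gives an identity
$$Q(z)=\sum_{\tau\in I_j}c_{j,\tau}\prod_{g=1}^r\ \prod_{v\in\tau_g}(1+v\cdot z_g),\qquad z\in Z^r.\tag{4}$$
Here $I_j$ is finite, $c_{j,\tau}>0$, and each $\tau=(\tau_1,\dots,\tau_r)$ consists of $r$ finite lists of vertices of $C_j$. Setting $z=0$ shows that $\sum_\tau c_{j,\tau}=1$.

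Let $d\ge1$ bound the lengths of all these lists, and let $n\ge d$. Arrange $\ell=rn$ letters $\omega_{gi}$ in $r$ rows of length $n$. Define the law $\gamma_j$ as follows.

- Draw $\tau\in I_j$ with probability $c_{j,\tau}$.
- For each row $g$, pad the list $\tau_g$ to length $n$ with copies of $p$, and shuffle it uniformly, independently of the other rows.
- Draw the letters independently from the resulting array of probabilities.

This is a finite $C_j$-mixture. Since $1+p\cdot z_g=1$, identity (4) gives
$$\mathbb E_{\gamma_j}\prod_{g,i}\big(1+z_g(\omega_{gi})\big)=Q(z),\qquad z\in Z^r.\tag{5}$$

**The recipes agree.** Given $t_1,\dots,t_r\in(0,\infty)^\Omega$, put $z_g=t_g/(p\cdot t_g)-1\in Z$. Then (5) becomes
$$\mathbb E_{\gamma_j}\prod_{g,i}t_g(\omega_{gi})=Q(z)\prod_g(p\cdot t_g)^n.$$
The left side is the joint generating function of the letter counts in the rows. The right side does not depend on $j$. A law that is invariant under permutations within rows is determined by the law of these counts. Hence $\gamma_1=\dots=\gamma_r=:\gamma$, which proves property 1.

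**Exclusion of $K$.** Under a product measure with factors $m_{gi}\in K$, the expectation in (5) at $z^*$ would be
$$\prod_{g,i}(1+m_{gi}\cdot z_g^*)\ge0.$$
It would therefore be nonnegative under any $K$-mixture. Since $Q(z^*)<0$, property 2 follows.

**Marginals.** The letters in row $g$ have a common marginal $q_g$. Differentiating (5) at $0$ and using (3) gives $q_g\cdot z=0$ for all $z\in Z$. Thus $q_g=p$, which is property 3.

**Conditional laws.** Fix an array $\omega$. Let $F_g$ be the empirical distribution of row $g$, and put $\zeta_g=F_g/p-1\in Z$. For every $v\in\Delta$,
$$1+v\cdot\zeta_g=\frac1n\sum_{i=1}^n\frac{v(\omega_{gi})}{p(\omega_{gi})}\ge0.\tag{6}$$
Hence $\zeta\in S$ and $Q(\zeta)\ge\frac12$. The first recipe shows that
$$\frac{\gamma(\omega)}{\prod_{g,i}p(\omega_{gi})}=\sum_{\tau\in I_1}c_{1,\tau}\,\mathbb E\prod_g\prod_{v\in\tau_g}\frac{v(\omega_{g,i(v)})}{p(\omega_{g,i(v)})},$$
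where the entries of each list receive positions $i(v)$ sampled without replacement.

If the positions were sampled with replacement, the right side would equal $Q(\zeta)$, by (4) and (6). The two sampling schemes differ by at most $rd^2/n$ in total variation, and the integrand is at most $(\min_ap(a))^{-rd}$. So the ratio equals $Q(\zeta)+O(1/n)$, uniformly in $\omega$. In particular $\gamma$ is strictly positive for large $n$.

Changing one letter moves $\zeta$ by $O(1/n)$ within the bounded set $S$. Since $Q\ge\frac12$ there, the ratio changes by a factor $1+O(1/n)$. Property 4 follows on taking $n$ large. ∎

### A.2 Proof of Theorem 3.3

Call a law $\gamma$ on $\Omega^\ell$ *admissible* if it has the following three properties.

- **(A1)** Its one-letter marginals average to $p$.
- **(A2)** The conditional law of any letter given the others, when defined, lies in $L$.
- **(A3)** There is a finite set $W\subseteq\Delta^\ell$ such that, for every $M\in\mathcal F$, $\gamma$ is a mixture of the product measures indexed by $W\cap M^\ell$.

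**Step 1: blocks that exclude sets outside $\mathcal F$.** Let $K\in\mathcal K\setminus\mathcal F$. No $M\in\mathcal F$ is contained in $K$, since $\mathcal F$ is upward closed. Each such $M$ has $p$ as an interior point, so it is the closure of its interior and has an interior point outside $K$. Thus there is a polytope $C\subseteq\operatorname{int}M$ with $p\in\operatorname{int}C$ and $C\not\subseteq K$.

Comparing support functions shows that every credal set close enough to $M$ also contains $C$. Since $\mathcal F$ is compact, there are finitely many such polytopes $C_1,\dots,C_r$ such that every member of $\mathcal F$ contains one of them. Apply Lemma A.2, with $\varepsilon$ so small that the ball of radius $\varepsilon$ about $p$ lies in $L$. It gives an admissible law that is not a $K$-mixture.

Choose such a law for each polytope $K\in\mathcal K\setminus\mathcal F$ with rational vertices. Every credal set is a decreasing limit of rational polytopes in $\Delta$, and $\mathcal F$ is closed. So every credal set outside $\mathcal F$ is contained in one of these $K$.

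**Step 2: blocks that exhibit $L$.** For each $x$ in a countable dense subset of $L$, choose an integer $b\ge1$ with $y=p-(x-p)/b\in L$. The product law $x\otimes y^{\otimes b}$ is admissible, because $L\subseteq M$ for all $M\in\mathcal F$.

Enumerate the laws from Steps 1 and 2 as $\gamma_1,\gamma_2,\dots$, with lengths $\ell_j$ and finite sets $W_j$.

**Step 3: concatenation.** A *segment of type $(j,J)$* consists of $J\ge1$ independent blocks with law $\gamma_j$. A *segment of type $0$* is a single letter with law $p$. For $0<\theta<\frac12$, give the types the probabilities
$$\pi_{j,J}=\frac{\theta\,2^{-j}}{\ell_j\,|W_j|\,J^3},\qquad\pi_0=1-\sum_{j,J}\pi_{j,J}>0.$$
The mean length $\bar\ell$ of a segment is finite.

Let $\nu$ be the stationary concatenation of independent segments. That is, the first segment is drawn with length bias and entered at a uniform position. This process is a factor of a tower with integrable height over an i.i.d. process, so it is stationary and ergodic. By (A1) its one-letter marginal is $p$.

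Given the types and positions of all segments, the blocks are independent. Property (c) follows from (A2) by averaging, since $L$ is closed and convex. In particular $L(\nu)\subseteq L$.

Fix $M\in\mathcal F$. By (A3), each block with law $\gamma_j$ can be generated by first drawing a finite schedule from $W_j\cap M^{\ell_j}$. Concatenating these schedules in the same way gives a stationary ergodic law $\mu_M$ on $M^\infty$ with $\nu=\int P_m\,d\mu_M(m)$. Hence $\mathcal F\subseteq\mathcal F(\nu)$.

By the formula of Abramov (1959), the entropy of a tower is the entropy of its base divided by its mean height. Since $\bar\ell\ge1$,
$$h(\mu_M)\le H(\pi)+\sum_{j,J}\pi_{j,J}\,J\log|W_j|.$$
The sum is $O(\theta)$. The bounds $t\log(1/t)\le2\sqrt t$ and $\pi_0\log(1/\pi_0)\le1-\pi_0$ give $H(\pi)=O(\sqrt\theta)$. So for small $\theta$ we have $h(\mu_M)\le\eta$ for all $M\in\mathcal F$ at once.

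**Step 4: the reverse inclusions.** A segment of type $(j,J)$ starts at time $1$ with probability $\pi_{j,J}/\bar\ell$. Thus there are constants $\kappa_j>0$ with
$$\nu(B)\ge\kappa_jJ^{-3}\,\gamma_j^{\otimes J}(B)\qquad\text{for all }J\text{ and }B\subseteq\Omega^{J\ell_j}.\tag{7}$$

Let $K$ be a rational polytope outside $\mathcal F$, and let $\gamma_j$ be its law from Step 1. Lemma 2.3 and (7) give events $B_J$ with
$$\nu(B_J)\ge\kappa_j\delta J^{-3},\qquad\overline P_K(B_J)\le e^{-J\delta^2/2}.$$
For large $J$ the first bound exceeds the second. So neither $K$ nor any credal subset of $K$ belongs to $\mathcal F(\nu)$. This proves $\mathcal F(\nu)=\mathcal F$.

Finally, suppose that a point $x$ from Step 2 lies outside $L(\nu)$, and let $\gamma_j$ be its law. Choose $f:\Omega\to[-1,1]$ and $\delta>0$ with $\overline R_{L(\nu)}(f)\le0$ and $x\cdot f\ge2\delta$. Let $B_J$ be the event that the average of $f$ over the first letters of $J$ consecutive blocks of length $\ell_j$ is at least $\delta$.

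As in Lemma 2.3, $\gamma_j^{\otimes J}(B_J)\ge\delta$. Under $\nu$, however, each $f(\omega_i)$ has nonpositive conditional mean given the past. The Azuma–Hoeffding inequality gives $\nu(B_J)\le e^{-J\delta^2/2}$, which contradicts (7) for large $J$. So the closed set $L(\nu)$ contains a dense subset of $L$, and $L(\nu)=L$. ∎

### A.3 Proof of the Main Theorem 3.2

**Necessity.** Successive vectors of relative frequencies differ by $O(1/n)$ and lie in a compact set, so their cluster set is closed and connected (see FW, Theorem 3.4). The empty word shows that $N(\omega)\subseteq L(\omega)$.

The family $\mathcal F(\omega)$ contains $\Delta$ and is upward closed. It is closed because
$$|\overline P_M(B)-\overline P_{M'}(B)|\le\ell\,d_H(M,M')\qquad(B\subseteq\Omega^\ell).$$
Its members contain $L(\omega)$ by Lemma 2.4.

**Construction of $\rho$.** Choose $p\in N\cap\operatorname{int}L$, and take $\nu$ from Theorem 3.3. Write $e_a\in\Delta$ for the point mass at $a$. By the ergodic theorem, for each $s\ge1$ there is a constant $D_s$ such that, with $\nu$-probability at least $1-2^{-s}$,
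$$\Big\|\sum_{i\le t}(e_{\omega_i}-p)\Big\|\le D_s+\frac ts\qquad\text{for all }t.\tag{8}$$

We alternate tours of $N$, following the chain construction of FW, with long stretches of $\nu$. All pieces are independent. Let $a_n$ be the average of the first $n$ one-letter marginals, which is a deterministic quantity. Start with one trial with law $p$. Stage $s=1,2,\dots$ begins with $\|a_n-p\|\le1/s$ and has three parts.

1. Choose points $p=c_0,c_1,\dots,c_b=p$ of $N$ that are $1/s$-dense in $N$ and have consecutive distances at most $1/s$. This is possible because $N$ is compact and connected. For $i=1,\dots,b$, append trials with law $c_i$ until $\|a_n-c_i\|\le1/(s+1)$.
2. Append trials with law $p$ until the current length $n_s$ is at least $sD_s$.
3. Append the first $sn_s$ letters of a fresh copy of $\nu$.

Parts 2 and 3 move $a_n$ towards $p$, so the next stage can begin. Let $\rho$ be the resulting law.

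**The aggregate set.** While $c_i$ is being used in part 1, the distance $\|a_n-c_i\|$ decreases from at most $2/s$. So during stage $s$, the average $a_n$ stays within $2/s$ of $N$ and comes within $2/s$ of each point of $N$. Its cluster set is therefore $N$.

We claim that $\sum_{i\le n}e_{\omega_i}-na_n=o(n)$ almost surely. The single trials contribute $o(n)$ by the strong law. By the Borel–Cantelli lemma, (8) holds for the copy of $\nu$ used in stage $s$, for all large $s$. A completed stretch then contributes at most $2/s$ times its length, and a stretch in progress contributes at most $n/s$. This proves the claim, and hence $N(\omega)=N$ almost surely.

**The local set and the fitting sets.** At the end of stage $s$, a fraction $s/(s+1)$ of the data is a single stretch of $\nu$. By the ergodic theorem, the empirical measures at these times converge to $\nu$ in probability, and a subsequence converges almost surely. Thus $\nu\in V(\omega)$ almost surely, which gives
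$$L(\omega)\supseteq L,\qquad\mathcal F(\omega)\subseteq\mathcal F.$$

Property (c) holds for $\rho$ because it holds for $\nu$ and $N\subseteq L$. By the martingale strong law, almost surely the following holds for every word $w$ that occurs infinitely often: the frequencies of the outcomes following $w$ have all their cluster points in $L$. Hence $L(\omega)\subseteq L$.

For $M\in\mathcal F$, every piece of $\rho$ is an $M$-mixture, and so $\rho$ is one. By Lemma 2.2, $M$ fits almost surely. Apply this to a countable dense subset of $\mathcal F$. Since $\mathcal F(\omega)$ is closed, $\mathcal F\subseteq\mathcal F(\omega)$ almost surely. This proves (1).

**Parts (a) and (b).** We have $N(\omega)=N(m)$ almost surely under each $P_m$, and $N(\omega)=N$ almost surely under $\rho$. So in any representation of $\rho$ as an $M$-mixture, almost every schedule has $N(m)=N$. This is (a). For $M\notin\mathcal F$, the event that $M$ fits is typical for $\underline P_M$ by Lemma 2.2, and has $\rho$-probability zero by (1). This is (b). ∎
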